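# The Price of Ignoring Mistakes in Online Multiclass Learning with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a bandit classifier loses if it updates only after correct predictions. With $k$ labels, we convert any bandit learner that makes at most $B$ expected mistakes into such a learner with error rate $\rho$ and excess loss $\kappa B$, where $\kappa\approx(\ln k)/\rho$ solves an explicit equation. The conversion is black-box, and its constant is exactly optimal for every $k$ and $\rho$. Over $T$ rounds the optimal worst-case bound is $\Theta(\sqrt{BT\log k})$. We also determine the optimal excess loss of every hypothesis class, and show that no learner of any kind does better if correct predictions can go unconfirmed. For classes of finite Littlestone dimension it equals $r/\rho+O(1)$, where $r$ is an algebraic integer. The same method gives a boosting algorithm that needs no loss estimator.

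## 1. INTRODUCTION

In multiclass classification with bandit feedback, a learner predicts one of $k$ labels and is told only whether it was right. The two possible answers are very different. A correct round reveals the label, whereas a mistake rules out one candidate. In advertising, where a correct round is a click, even that much is doubtful, because a user may ignore the right ad.

Zhang, Jung, and Tewari (2018) meet this asymmetry when they design bandit boosting algorithms. They set aside their simplest loss estimator because it vanishes on mistake rounds, which they expect to stall early training. This suggests a question that does not depend on the estimator: *how much are the mistake rounds worth, and at which stage of learning?*

The closest earlier work is by Beygelzimer et al. (2019), who prove a lower bound in separable linear classification for "ignorant" algorithms, which discard their mistakes. The standard upper bound comes from exploring uniformly and passing the revealed labels to a full information learner, in the manner of Helmbold et al. (2000) and Kakade et al. (2008). It gives $O(\sqrt{kdT})$ mistakes for Littlestone dimension $d$, against $O(kd)$ for unrestricted bandit learners (Filmus et al., 2024). In the PAC setting, the nearly optimal learner of Hanneke et al. (2026) keeps only its correct rounds. Agarwal and Manwani (2020) study feedback that is flipped at random. To our knowledge, the mistake bounds of the two kinds of learner have not been compared on a general class.

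We make this comparison exactly. Discarding mistakes lengthens the early stage by a factor of order $\log k$ in the worst case. The larger cost comes late: on every infinite class, error rate $\rho$ requires excess loss at least $1/\rho-2$. Our reduction explores the labels with harmonically decaying probabilities, in the order in which an unrestricted learner would have tried them. Uniform exploration can be worse by a factor of order $k/\log k$. We then solve the problem for each class separately and apply the method to boosting.

## 2. PRELIMINARIES

We write $[k]=\{1,\dots,k\}$ with $k\ge2$, $\mathbb I(\cdot)$ for an indicator, $e_l$ for a standard basis vector, and $H=\sum_{j=1}^{k-1}1/j$. For a class $V\subseteq[k]^{\mathcal X}$, let $V(x)=\{h(x):h\in V\}$ and $V_{x,y}=\{h\in V:h(x)=y\}$.

### 2.1 Problem Setting

At round $t$, an adversary who has seen all earlier predictions chooses $(x_t,y_t)\in\mathcal X\times[k]$. The learner sees $x_t$, predicts $\tilde y_t$, and observes $\mathbb I(\tilde y_t=y_t)$. We call a correct round a *click*. The adversary also decides when to stop, and each adversary has some finite bound on the length of the game. Let $T$ be the number of rounds and $M$ the number of mistakes. Except in Sections 3.1 and 3.4, the examples must be consistent with a member of a known nonempty class $\mathcal H\subseteq[k]^{\mathcal X}$.

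An *unrestricted* learner maps its history and $x_t$ to a distribution on $[k]$, from which it samples with fresh coins. Any randomized learner can be put in this form by conditioning on its history. Let $\mathrm{opt}(\mathcal H)=\inf\sup\mathbb E M$, over unrestricted learners and adversaries.

**Definition 2.1 (Click-only learner).** A click-only learner has a state, whose initial value may be random. It samples $\tilde y_t$ with fresh coins from a distribution determined by the state and $x_t$. The state changes only after a click. The optimal *excess loss* at error rate $\rho$ is
$$S_\rho(\mathcal H)=\inf_{\text{click-only learners}}\ \sup_{\text{adversaries}}\ \mathbb E[M-\rho T].$$

We can also leave the learner unrestricted and make the absence of a click unreliable.

**Definition 2.2 (Idle rounds).** Suppose that, before any prediction, the adversary may secretly declare the round *idle*. The learner then sees an instance and receives no click, whatever it predicts. Idle rounds count toward neither $M$ nor $T$. Let $S^{\rm idle}_\rho(\mathcal H)$ be the optimal excess loss of unrestricted learners in this game.

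### 2.2 Harmonic Exploration

Zhang et al. put probability $1-\rho$ on one label and $\rho/(k-1)$ on each of the others. We instead order the labels and give position $j\in\{0,\dots,k-1\}$ probability $(1-\rho)/(1+\kappa j)$. Here $0<\rho<1-1/k$, and $\kappa=\kappa(k,\rho)$ is the unique positive solution of
$$\sum_{j=0}^{k-1}\frac{1-\rho}{1+\kappa j}=1. \tag{1}$$
Since $\kappa j\le1+\kappa j\le(1+\kappa)j$ for $j\ge1$, we have
$$\frac{(1-\rho)H}{\rho}-1\le\kappa\le\frac{(1-\rho)H}{\rho}. \tag{2}$$
A harmonic factor is familiar from the problem of guessing a single random variable, where it separates guessing with and without memory (Arikan, 1996; Boztaş, 2012).

## 3. ALGORITHMS

We begin with a template that yields both the reduction and the boosting algorithm. All theorems are proved in Appendix A.

### 3.1 Algorithm Template

A *ranker* has a state and two operations, each using fresh coins. It can *order* the labels for an instance $x$ without changing its state. It can also be *trained* on an example $(x,y)$, which may change its state.

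> **Algorithm 1: Click-Only Template**
>
> **Input:** a ranker and an exploration rate $\rho$. At each round $t$:
> 1. Receive $x_t$ and let the ranker order the labels.
> 2. Predict the label in position $j$ with probability $(1-\rho)/(1+\kappa j)$.
> 3. After a click, train the ranker on $(x_t,y_t)$. Otherwise do nothing.

Let $m_t$ be the expected position of $y_t$ in step 1, given the ranker's state and $(x_t,y_t)$. The next lemma charges the cost of all rounds to the rounds on which the ranker is trained.

**Lemma 3.1.** *With or without idle rounds, Algorithm 1 satisfies*
$$\mathbb E[M-\rho T]\le\kappa\,\mathbb E\sum_{t:\ \rm click}m_t .$$

### 3.2 An Optimal Reduction

#### 3.2.1 ClickReduce Details

Let $A$ be an unrestricted learner, defined arbitrarily on inconsistent histories. ClickReduce is Algorithm 1 with the following ranker, whose state is the history of $A$.

- **Order.** Show $x$ to a copy of $A$ for $k-1$ rounds, reporting a mistake every time. List the labels by first appearance among its guesses, append the remaining labels, and discard the copy.
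- **Train.** Show $x$ to $A$ itself with truthful feedback, until it predicts $y$ or has made $k-1$ mistakes on this example.

Each round takes at most $2(k-1)$ calls to $A$. Training uses new coins because a click favors the orderings that placed $y$ early.

#### 3.2.2 Mistake Bound of ClickReduce

The lower bounds use, for integers $B\ge0$, the class
$$\mathcal H_B=\Big\{h:\mathbb N\to[k]\ \Big|\ \sum_x(h(x)-1)\le B\Big\}.$$
Predicting the smallest label not yet refuted at the current instance shows that $\mathrm{opt}(\mathcal H_B)\le B$.

**Theorem 3.2 (Price of Ignoring Mistakes).** *Let $0<\rho<1-1/k$. If $A$ makes at most $B$ expected mistakes on $\mathcal H$, then ClickReduce satisfies*
$$\mathbb EM\le\rho\,\mathbb ET+\kappa B,$$
*with or without idle rounds. Conversely, $S_\rho(\mathcal H_B)\ge\kappa(B-k+2)$. Hence*
$$\sup_{\mathcal H:\ 0<\mathrm{opt}(\mathcal H)<\infty}\frac{S_\rho(\mathcal H)}{\mathrm{opt}(\mathcal H)}=\kappa(k,\rho).$$

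For a fixed horizon $T\ge9HB$, choosing $\rho=\sqrt{HB/T}$ gives at most $2\sqrt{HBT}$ expected mistakes. This is tight even for sequences fixed in advance.

**Theorem 3.3 (Fixed Horizon).** *Let $B\ge2(k-1)$ and $T\ge9HB$. Every click-only learner makes at least $\frac16\sqrt{HBT}$ expected mistakes on some fixed sequence of $T$ examples consistent with $\mathcal H_B$.*

Thus the sample complexity for a small average error $\epsilon$ rises from $B/\epsilon$ to $\Theta(B\log k/\epsilon^2)$. At constant $\epsilon$, only the factor $\log k$ is lost.

### 3.3 An Optimal Algorithm for Each Class

#### 3.3.1 Potential Function

Fix $\rho\in[0,1)$. For reals $s_1,\dots,s_m$, let $F(s_1,\dots,s_m)$ be the unique $s>\max_is_i-1$ with
$$\sum_{i=1}^m\frac{1-\rho}{1+s-s_i}=1.$$
On nonempty classes, define $\Phi_0=0$ and
$$\Phi_{n+1}(V)=\max\Big\{0,\ \sup_xF\big((\Phi_n(V_{x,y}))_{y\in V(x)}\big)\Big\},\qquad\Phi=\sup_n\Phi_n .$$
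Appendix A.4 shows that $\Phi$ is monotone under inclusion and that, whenever $\Phi(V)<\infty$,
$$\sum_{y\in V(x)}\frac{1-\rho}{1+\Phi(V)-\Phi(V_{x,y})}\le1\quad\text{for all }x. \tag{3}$$

The algorithm ClickOpt keeps the set $V$ of hypotheses consistent with its clicks. It gives each $y\in V(x_t)$ the probability displayed in (3) and assigns any remainder arbitrarily. This rule has the form of the inverse gap weighting of Abe and Long (1999). For two arguments and $\rho=0$, the function $F$ also occurs in the optimal weighting of decision trees for quantum query algorithms (Cornelissen et al., 2022).

**Theorem 3.4 (Optimality of ClickOpt).** *For every $\mathcal H$ and $\rho\in[0,1)$,*
$$S_\rho(\mathcal H)=S^{\rm idle}_\rho(\mathcal H)=\Phi(\mathcal H).$$
*If this value is finite, ClickOpt attains it in both games.*

Once idle rounds are possible, it is therefore minimax optimal to forget every round without a click. In particular, $\kappa$ is also the exact worst-case price of idle rounds for learners with a clock and unlimited memory.

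#### 3.3.2 Small Error Rates

A *shape* is a finite rooted tree with at most $k-1$ children per node. A single node has value $r=0$. If the root of $\tau$ has subtrees $\tau_1,\dots,\tau_m$, then $r(\tau)$ is the unique $r>\max_ir(\tau_i)$ satisfying
$$\sum_{i=1}^m\frac1{r-r(\tau_i)}=1. \tag{4}$$
Note that $r(\tau)\ge r(\tau_i)+1$ for every $i$.

We define a relation $V\succeq_n\tau$ recursively. For a single node, it means $V\ne\emptyset$. Otherwise it means that there are examples $(x_1,y_1),\dots,(x_n,y_n)$ such that:

- the classes $V^0=V$ and $V^j=V^{j-1}_{x_j,y_j}$ are nonempty;
- for each $j$ there are distinct labels $z_1,\dots,z_m\ne y_j$ with $V^{j-1}_{x_j,z_i}\succeq_n\tau_i$ for all $i$.

The relation is preserved by enlarging $V$ or decreasing $n$. We say that $\mathcal H$ *contains* $\tau$ if $\mathcal H\succeq_n\tau$ for every $n$. Let $r(\mathcal H)$ be the supremum of the values of the shapes it contains.

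**Theorem 3.5 (Excess Loss at Small Error Rates).** *Suppose $\mathcal H$ has finite Littlestone dimension. There is a constant $C_{\mathcal H}$ such that, for all $\rho\in(0,1)$,*
$$\frac{r(\mathcal H)}\rho-2r(\mathcal H)\le S_\rho(\mathcal H)\le\frac{r(\mathcal H)}\rho+C_{\mathcal H}.$$
*The number $r(\mathcal H)$ is an algebraic integer. It is zero if $\mathcal H$ is finite and at least one otherwise.*

For $k=2$, shapes are paths and $r(\mathcal H)$ is an integer. It is then a label-symmetric relative of the effective width, which determines apple tasting rates up to constant factors (Raman et al., 2024). With more labels, $r(\mathcal H)$ can be irrational, as Section 4 shows.

### 3.4 A Boosting Algorithm

#### 3.4.1 Weak Learning Condition

Let $u^y_\gamma=\gamma e_y+\frac{1-\gamma}k\mathbf 1$. We use the full information condition OnlineWLC$(\gamma,\delta,S)$ of Jung et al. (2017). It concerns adaptively chosen weights $w_t\in[0,1]$ and cost vectors $c_t\ge0$ with $c_{t,y_t}=0$ and $\|c_t\|_1=1$, each determined before the prediction $h_t$. It requires, with probability $1-\delta$,
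$$\sum_tw_tc_{t,h_t}\le\sum_tw_t\,c_t\cdot u^{y_t}_\gamma+S .$$
We assume that each of $N$ weak learners satisfies this on every adaptively selected subsequence of the examples. We also assume that they randomize with fresh coins, so that they can be queried without changing their state.

#### 3.4.2 ClickBBM Details

We apply online boost-by-majority (Beygelzimer et al., 2015; Jung et al., 2017) to the position of the true label. Let $W_m$ be a sum of $m$ independent steps, each equal to $+1$ with probability $\frac{1-\gamma}k$, to $-1$ with probability $\frac{1-\gamma}k+\gamma$, and to $0$ otherwise. Put
$$\theta_m=\max_z\mathbb P(W_m=z),\qquad\psi^y_m(s)=\sum_{l\ne y}\mathbb P(W_m\ge s_y-s_l).$$
ClickBBM is Algorithm 1 with the following ranker.

- **Order.** Query the weak learners and sort the labels by decreasing number of votes.
- **Train.** Query them again to get $h^1,\dots,h^N$, and let $s^i=\sum_{j\le i}e_{h^j}$. Define
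$$d^i_l=\psi^y_{N-i}(s^{i-1}+e_l)-\psi^y_{N-i}(s^{i-1}+e_y).$$
Give learner $i$ the example with the weighted cost vector $wc=d^i/(k^2\theta_{N-i})$.

#### 3.4.3 Mistake Bound of ClickBBM

**Theorem 3.6 (Mistake Bound of ClickBBM).** *Let $\gamma\le1/2$ and $0<\rho<1-1/k$. For a fixed number $T$ of rounds, with or without additional idle rounds,*
$$\mathbb EM\le\rho T+\frac H\rho\Big[(k-1)\big(e^{-\gamma^2N/2}+N\delta\big)T+O\big(k^{5/2}\sqrt N\,S\big)\Big].$$

If $N\ge2\gamma^{-2}\ln(2kH/\rho^2)$ and $\delta\le\rho^2/(2kHN)$, the bound becomes
$$2\rho T+O\Big(k^{5/2}\sqrt N\cdot\frac{S\log k}\rho\Big).$$
The excess term stated for BanditBBM by Zhang et al. is $k^{5/2}\sqrt N\cdot\tilde O(k/\rho)$. Its last factor is the excess loss assumed of weak learners that tolerate noisy cost vectors. Here that factor becomes $S\log k/\rho$, where $S$ is the noiseless excess loss. In exchange, our bound is in expectation, and we query each weak learner twice on a click.

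## 4. EXAMPLES

**Uniform exploration.** Consider a click-only learner that chooses a label $\hat y$ as a deterministic function of its clicks and the instance, and then explores uniformly at rate $\rho$. On $\mathcal H_B$, the adversary takes a new instance, assigns it a label in $\{1,2\}\setminus\{\hat y\}$, and repeats it until a click, with an arbitrarily late cutoff. It can do this $B$ times, and the expected wait is $(k-1)/\rho$ each time. The excess loss is therefore at least
$$B\Big(\frac{(1-\rho)(k-1)}{\rho}-1\Big),$$
against at most $B(1-\rho)H/\rho$ for ClickReduce.

**An irrational constant.** Take $k=3$ and the class $\mathcal H_2$. At a new instance, labels $1,2,3$ leave copies of $\mathcal H_2,\mathcal H_1,\mathcal H_0$. So $\mathcal H_2$ contains the shape whose two subtrees are an edge and a single node. Its value solves $\frac1{r-1}+\frac1r=1$, giving $r=(3+\sqrt5)/2$.

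For a matching learner, predict the known label at instances that have been clicked. Elsewhere use the following distributions, according to the remaining budget.

| Budget | Distribution on labels $1,2,3$ | Potential |
|---|---|---|
| 2 | $(1-\rho,\ \rho/(r-1),\ \rho/r)$ | $r/\rho$ |
| 1 | $(1-\rho,\ \rho,\ 0)$ | $1/\rho$ |
| 0 | $(1,\ 0,\ 0)$ | $0$ |

In each round, the mistake probability is at most $\rho$ plus the expected drop in potential. Thus $S_\rho(\mathcal H_2)\le r/\rho$, and Theorem 3.5 gives $r(\mathcal H_2)=(3+\sqrt5)/2$.

## Appendix A. DETAILED PROOFS

### A.1 Proof of Lemma 3.1

Consider a round that is not idle, and condition on everything up to the choice of $(x_t,y_t)$. Let $R$ be the position of $y_t$ and $p$ the probability of a click. Jensen's inequality gives
$$p=\mathbb E\frac{1-\rho}{1+\kappa R}\ge\frac{1-\rho}{1+\kappa m_t}.$$
Equivalently, $(1-p)-\rho\le\kappa pm_t$. The left side is the round's expected contribution to $M-\rho T$. The right side is the conditional expectation of $\kappa m_t\mathbb I(\text{click})$. Summing over the boundedly many rounds proves the lemma. ∎

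### A.2 Proof of Theorem 3.2

*Upper bound.* Fix the history of $A$ and an example $(x,y)$. Let $J$ be the number of guesses the copy makes before first guessing $y$, with $J=k-1$ if it never does. The position of $y$ is at most $J$. Until the copy guesses $y$, its feedback is truthful. So $J$ has the same distribution as the number of mistakes $A$ makes when trained on $(x,y)$.

The training coins are independent of the click. Hence $\mathbb E\sum_{\rm click}m_t$ is at most the expected total number of training mistakes.

The training sequence has bounded length, is consistent with $\mathcal H$, and comes with truthful feedback. A randomized adversary who sees the history of $A$ can generate it, by simulating the original adversary, the copies, and the exploration. The expected number of training mistakes is therefore at most $B$, and Lemma 3.1 applies.

*Lower bound.* We use Theorem 3.4, which is proved independently below. We show $\Phi(\mathcal H_B)\ge\kappa(B-k+2)$ by induction on $B$. For $B\le k-2$ this follows from $\Phi\ge0$.

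Let $B\ge k-1$ and $V=\mathcal H_B$, and suppose the claim fails for $B$. Fix $x$. On the remaining instances, $V_{x,j+1}$ is a copy of $\mathcal H_{B-j}$. The adversary may use only those instances, so $\Phi(V_{x,j+1})\ge\Phi(\mathcal H_{B-j})$. By monotonicity and induction, $\Phi(V)-\Phi(V_{x,j+1})$ is zero for $j=0$ and lies in $[0,\kappa j)$ for $j\ge1$. By (1), the sum in (3) then exceeds one, a contradiction.

Letting $B\to\infty$ gives the value of the supremum. ∎

### A.3 Proof of Theorem 3.3

Put $G=\sqrt{HBT}\le T/3$ and $a=\lceil G/B\rceil$. Since $G/B\ge3$, we have $a\le\frac43G/B$ and $a+1\le\frac53G/B$. For $0\le j\le k-1$, let $\ell_j=1+aj$, and define
$$Z=\sum_{j=0}^{k-1}\ell_j^{-2},\qquad\Lambda=\sum_{j=1}^{k-1}\ell_j^{-1}\ge\frac H{a+1}.$$

Generate the sequence in blocks, independently of the learner. Block number $x$ draws $j$ with probability $\ell_j^{-2}/Z$ and repeats the example $(x,j+1)$ for $\ell_j$ rounds. This spends $j$ units of the budget $B$. Start a new block as long as at most $B/2$ units and $T/2$ rounds have been used.

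Every block that starts fits, since $k-1\le B/2$ and $\ell_{k-1}\le1+\frac23G\le T/2$. Fill the remaining rounds with new instances labeled 1. The sequence is consistent with $\mathcal H_B$.

At the start of a block, the learner's distribution $p$ on the new instance is independent of $j$. It stays the same until a click, so the block contains a click with probability at most $\ell_jp_{j+1}$. The conditional expected number of mistakes in the block is at least
$$\sum_{j=0}^{k-1}\frac{\ell_j^{-2}}Z\,\ell_j(1-\ell_jp_{j+1})=\frac\Lambda Z .$$
The block has expected length $(1+\Lambda)/Z$ and spends at most $\Lambda/(aZ)$ units in expectation.

The number $n$ of blocks is a bounded stopping time. At the end, more than half of the budget or of the horizon has been used. Wald's identity gives
$$\frac12\le\frac{\Lambda\,\mathbb En}Z\Big(\frac1{aB}+\frac1T+\frac1{\Lambda T}\Big)\le\frac{\mathbb EM}G\Big(1+\frac13+\frac53\Big).$$
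Thus $\mathbb EM\ge G/6$, and some fixed sequence attains this bound. ∎

### A.4 Proof of Theorem 3.4

The function $F$ is nondecreasing in each argument and does not decrease when an argument is added. With at most $k$ arguments, it is at most $\max_is_i+k$. By induction, $\Phi_n(V)$ is finite and nondecreasing in both $n$ and $V$. By definition,
$$\sum_{y\in V(x)}\frac{1-\rho}{1+\Phi_{n+1}(V)-\Phi_n(V_{x,y})}\le1,$$
and all denominators are at least one. Letting $n\to\infty$ proves (3).

*Upper bound.* In a round that is not idle, the true label $y$ belongs to $V(x)$. The click probability $p$ of ClickOpt satisfies
$$1-p-\rho\le p\,\big(\Phi(V)-\Phi(V_{x,y})\big). \tag{5}$$
The right side is the expected drop of the potential. Idle rounds change nothing. Summing (5) and using $\Phi\ge0$ gives $\mathbb E[M-\rho T]\le\Phi(\mathcal H)$ in both games.

*Lower bound with idle rounds.* We prove by induction on $n$ that, for every nonempty $V$ and every learner, adversaries consistent with $V$ can force excess loss at least $\Phi_n(V)$, up to an arbitrarily small error. For $n=0$, or whenever the target is zero, the adversary stops at once.

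For the step to $n+1$, fix $\eta>0$. Choose $x$ such that, with $s_y=\Phi_n(V_{x,y})$, the number $s=F((s_y)_{y\in V(x)})$ is at least $\Phi_{n+1}(V)-\eta$. The positive numbers
$$\pi_y=\frac{1-\rho}{1+s-s_y},\qquad y\in V(x),$$
sum to one.

Let $a_1,a_2,\dots$ be the learner's random predictions if it is shown $x$ forever and never receives a click. The vectors $e_{a_t}$ are bounded in $L^2$, so a subsequence converges weakly to a random vector $P$. Random probability vectors form a closed convex set, so $P$ is almost surely a probability vector. Choose $y\in V(x)$ with $\mathbb EP_y\le\pi_y$, and choose $L$ with
$$\sum_{m=0}^{L-1}(1-\pi_y)^m\ge\frac1{\pi_y}-\eta.$$

Write $U_t=\mathbb I(a_t\ne y)$ and $Q=1-P_y$. By weak convergence, we can choose times $t_1<\dots<t_L$ one after another so that
$$\big|\mathbb E[U_{t_1}\cdots U_{t_{i-1}}(U_{t_i}-Q)Q^j]\big|\le\eta/L^2\qquad(1\le i\le L,\ 0\le j\le L).$$
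Let $q_m=\mathbb E[U_{t_1}\cdots U_{t_m}]$ and $q_0=1$. Telescoping and Jensen's inequality give, for $m\le L$,
$$q_m\ge\mathbb EQ^m-\eta/L\ge(1-\pi_y)^m-\eta/L. \tag{6}$$

The adversary shows $x$ with label $y$ at times $t_1,\dots,t_L$, and shows $x$ in idle rounds otherwise. This phase ends at the first click or at time $t_L$. Its expected excess loss is
$$\sum_{m=1}^Lq_m-\rho\sum_{m=0}^{L-1}q_m\ \ge\ (1-\rho)\sum_{m=0}^{L-1}q_m-1\ \ge\ s-s_y-2\eta .$$

The phase has at most $L+1$ outcomes: a click at some $t_i$, or no click. Conditioned on each outcome, the learner's future behavior is again a randomized learner. Apply the induction hypothesis to it, with the class $V_{x,y}$, to gain a further $s_y-\eta$. The combined adversary has bounded length and is consistent with $V$. It gains at least $\Phi_{n+1}(V)-4\eta$.

*Lower bound for click-only learners.* Here the predictions $a_t$ are independent and identically distributed given the state. Take $P$ to be their conditional distribution and $t_i=i$. Then $q_m=\mathbb EQ^m$, so (6) holds with no idle rounds. After conditioning on the outcome of the phase, the learner is again click-only, with a random initial state. The same induction applies. ∎

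### A.5 Proof of Theorem 3.5

**Lemma A.1.** *Let $0<\beta<1/\rho-2$. For every shape $\tau$ there is an $n$ such that $V\succeq_n\tau$ implies $\Phi(V)\ge\beta r(\tau)$.*

*Proof.* Put $c=\frac1{1+\beta}-\frac\rho{1-\rho}>0$. We use induction on $\tau$, the case of a single node being trivial. Write $r=r(\tau)$ and $r_i=r(\tau_i)$. Take $n\ge\beta r/c$ large enough for all the subtrees.

Suppose that $V\succeq_n\tau$ and $\Phi(V)<\beta r$. At step $j$ of the chain, the denominator in (3) for the label $z_i$ satisfies
$$1+\Phi(V^{j-1})-\Phi(V^{j-1}_{x_j,z_i})\le1+\beta(r-r_i)\le(1+\beta)(r-r_i).$$
By (3) and (4),
$$\frac1{1+\Phi(V^{j-1})-\Phi(V^j)}\le\frac1{1-\rho}-\frac1{1+\beta}=1-c .$$
Each step therefore lowers $\Phi$ by at least $c$. This gives $\Phi(V)\ge nc\ge\beta r$, a contradiction. ∎

Letting $\beta\uparrow1/\rho-2$ proves the lower bound of the theorem for $\rho<1/2$. For larger $\rho$ it follows from $S_\rho\ge0$.

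*Finitely many shapes.* A class of Littlestone dimension $d$ has a deterministic full information learner with at most $d$ mistakes (Daniely et al., 2015). Use the ranker that places this learner's prediction first. Lemma 3.1 gives $S_{1/4}(\mathcal H)\le\kappa(k,\frac14)(k-1)d<\infty$.

Fix an integer $D>S_{1/4}(\mathcal H)$. The path with $D$ edges has value $D$. By Lemma A.1 with $\rho=1/4$ and $\beta=1$, there is an $n_0$ such that $\mathcal H\succeq_{n_0}\tau$ fails for this path. It then fails for every shape of height at least $D$, because deleting branches preserves the relation.

Let $\mathcal T$ be the finite set of shapes of height at most $D$. Since $\mathcal T$ is finite, we can fix $n\ge n_0$ such that $\mathcal H\succeq_n\tau$ holds only for shapes that $\mathcal H$ contains. Neither $n$ nor $\mathcal T$ depends on $\rho$.

*Upper bound.* For nonempty $V\subseteq\mathcal H$, choose a shape $\tau(V)$ of largest value with $V\succeq_n\tau(V)$, and call this value $r_n(V)$. The function $r_n$ is monotone, and $r_n(\mathcal H)=r(\mathcal H)$. Now set $\beta=(1-\rho)/\rho$.

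The learner keeps the class $V$ consistent with its clicks. Given $x$, it computes
$$\Delta_y=r_n(V)-r_n(V_{x,y}),\qquad\pi_y=\frac{1-\rho}{1+\beta\Delta_y}\qquad(y\in V(x)).$$
Call the round *regular* if $\sum_y\pi_y\le1$. In a regular round, the learner gives each $y$ probability at least $\pi_y$. Otherwise it predicts uniformly on $[k]$. Inequality (5), with the potential $\beta r_n$, shows that the regular rounds contribute at most $\beta r(\mathcal H)$ to the excess loss.

We next count the clicks in irregular rounds. Fewer than $|\mathcal T|$ of them lower $r_n$. Consider one that does not, so that its label $y$ has $\Delta_y=0$. Then $\pi_y=1-\rho$ and $\sum_{z\ne y}\pi_z>\rho$. Hence either $\Delta_z=0$ for some $z\ne y$, or $\sum_{z\ne y}1/\Delta_z>1$.

Assign to this click the shape $\tau\in\mathcal T$ whose subtrees are $\tau(V_{x,z})$ for $z\in V(x)\setminus\{y\}$. In both cases, (4) gives $r(\tau)>r_n(V)$.

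Suppose one shape $\tau$ were assigned to $n$ clicks, and let $V$ be the class just before the first of them. Those $n$ examples witness $V\succeq_n\tau$, since omitting the other clicks only enlarges the classes involved. This contradicts $r(\tau)>r_n(V)$.

There are therefore at most $n|\mathcal T|$ clicks in irregular rounds. Each irregular round gives a click with probability $1/k$, so the expected number of irregular rounds is at most $kn|\mathcal T|$. We may take $C_{\mathcal H}=kn|\mathcal T|$.

*The value $r(\mathcal H)$.* Clearing denominators in (4) gives a monic polynomial in $r$ whose coefficients are integer polynomials in the $r(\tau_i)$. By induction, the value of every shape is an algebraic integer. So is $r(\mathcal H)$, which is a maximum over finitely many shapes.

If $\mathcal H\succeq_n\tau$ and $\tau$ has an edge, then $|\mathcal H|>n$. Finite classes thus have value zero. If $V$ is infinite, choose $x$ with $|V(x)|\ge2$ and $y$ with $V_{x,y}$ infinite. Repeating this step shows that $V$ contains the shape with one edge, whose value is one. ∎

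### A.6 Proof of Theorem 3.6

For $l\ne y$, the entry $d^i_l$ is a sum of $k$ point probabilities of $W_{N-i}$. Two come from the term of $\psi$ indexed by $l$, and one comes from each of the other $k-2$ terms. Thus $d^i\ge0$, $d^i_y=0$, and $\|d^i\|_1\le k^2\theta_{N-i}$. The weighted cost vectors are therefore valid.

Conditioning on one step of the walk gives $\psi^y_{m+1}(s)=\mathbb E_{l\sim u^y_\gamma}\psi^y_m(s+e_l)$. Consequently,
$$\psi^y_{N-i}(s^i)-\psi^y_{N-i+1}(s^{i-1})=d^i_{h^i}-d^i\cdot u^y_\gamma .$$
Sum this identity over $i$ and over the clicks. The vector $d^i$ is determined before $h^i$ is drawn, so the weak learning condition applies, after padding the training sequence to length $T$ with zero weights. With probability at least $1-N\delta$,
$$\sum_{t:\ \rm click}\psi^{y_t}_0(s^N_t)\le(k-1)\,\mathbb P(W_N\ge0)\,T+k^2S\sum_{m=0}^{N-1}\theta_m. \tag{7}$$
On the complementary event, the left side is at most $(k-1)T$.

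Hoeffding's inequality gives $\mathbb P(W_N\ge0)\le e^{-\gamma^2N/2}$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of $m\ge1$ independent integer variables, each with all point probabilities at most $1-a$, has all point probabilities at most $C/\sqrt{am}$, for a universal constant $C$. Both nonzero steps have probability at least $1/(2k)$, so we may take $a=1/(2k)$. Hence $\sum_{m<N}\theta_m=O(\sqrt{kN})$.

Finally, $\psi^y_0(s)=\sum_{l\ne y}\mathbb I(s_l\ge s_y)$ bounds the position of $y$ under the votes $s$. Given the state and the example, the training votes have the same distribution as the ordering votes and are independent of the click. So $\mathbb E\sum_{\rm click}m_t$ is at most the expectation of the left side of (7). Lemma 3.1 and (2) complete the proof. ∎
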